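\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{The Necessity of Online Algorithms in Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
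Predictions that guide decisions change the data on which they are later judged. Farina and Perdomo showed that no-regret algorithms stabilize this feedback, for any number of learners and any response of the population. We ask whether stability can be reached efficiently when regret cannot be minimized efficiently. The answer depends on the number of learners.

For many learners it cannot. Any algorithm that finds multiplayer stable mixtures, or merely coarse correlated equilibria, can be converted into a no-regret algorithm for the same convex loss and model class. The conversion has polynomial overhead, uses polynomial advice, and preserves polynomial rates. It also applies to a single learner when the class is closed under direct sums, as decision trees, halfspaces and neural networks are.

For a single learner with a general class it can. Assuming that learning parity with low noise is hard, we construct a squared-loss problem that can be stabilized in polynomial time under every distribution map, although every polynomial-size online algorithm has linear regret on it. Thus efficient no-regret learning is exactly the form of stabilization that scales with the number of learners.
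\end{abstract}

\tableofcontents

\section{Introduction}

A prediction about people seldom leaves them as it found them. Borrowers adapt to credit scores, and drivers adapt to traffic forecasts. Usually they adapt to many predictors at once, so the data seen by one lender or navigation service depends on the models deployed by all the others.

Performative prediction \cite{PZMH20} and its multiplayer version \cite{NFDFR23} study learning under this feedback. Their basic goal is \emph{performative stability}: no learner should gain by retraining on the data that the deployed models produce. A single stable model may not exist, and finding one is PPAD-hard even in regular instances \cite{ACPSY26}. Farina and Perdomo \cite{FP26a} removed both obstacles by allowing mixtures. If every learner runs a no-regret algorithm, then the uniform mixture over their iterates is stable, however the population responds.

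That theorem assumes nothing about the population, but it does assume an efficient no-regret algorithm. Gradient descent supplies one for convex problems with polynomially many parameters. For richer classes the assumption is substantial, because online learning can be computationally harder than supervised learning \cite{Blu94,HK16}. This raises a basic question.
\begin{center}
\emph{Is efficient regret minimization necessary for efficiently stabilizing feedback loops?}
\end{center}
There is good reason to doubt it. An online learner pays for every round. An algorithm that seeks stability can experiment, discard its failures, and choose the weights of its mixture afterwards. Cutting-plane methods use this freedom to reduce the number of deployments from $\poly(1/\eps)$ to $\widetilde\cO(d\log(1/\eps))$ in dimension $d$ \cite{FP26b}.

We show that this freedom can give a superpolynomial saving in computation to one learner, and that it never gives one to many learners.

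\subsection{Contributions}

A \emph{stabilizer} for $k$ players is a central algorithm that deploys one model per player, observes the resulting data, and repeats. At the end it outputs a mixture of the profiles it deployed. It has accuracy $\eps$ if that mixture is $\eps$-stable. Our first result is a converse to the multiplayer theorem of \cite{FP26a}.

\begin{theorem*}[Informal version of Theorem~\ref{thm:main}]
Fix a bounded convex loss and a model class. Suppose that for each $m$ there is an efficient $k$-player stabilizer with accuracy $\eps_m$ that makes $m$ deployments. Then there is an efficient deterministic online algorithm, with polynomial advice, whose regret on every sequence is at most
\[
\eps_1+\dots+\eps_T+\cO\big(T\sqrt{\log(T)/k}+1\big).
\]
\end{theorem*}

Efficient multiplayer stability and efficient online learning are therefore equivalent. Rates carry over as well: accuracy $1/\sqrt m$ gives regret $\cO(\sqrt T)$, and accuracy $1/m$ gives regret $\cO(\log T)$. The proof only runs the stabilizer on instances in which no player influences their own data. There, stable mixtures are coarse correlated equilibria. So we also obtain a converse to the classical fact that no-regret algorithms compute such equilibria, for games whose losses are convex in a player's own strategy and arbitrary in the others.

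Many standard model classes can hold several unrelated models side by side. For these classes one learner can simulate many, and the equivalence holds in the original single-learner setting. Our second result shows that it does not hold for every class.

\begin{theorem*}[Informal version of Theorem~\ref{thm:sep}]
Assume that learning parity with low noise is hard. There is a class of polynomial-size predictors against which one learner can reach stability for the squared loss in polynomial time, under every distribution map. Yet every polynomial-size online algorithm has linear regret against this class.
\end{theorem*}

Together, the theorems show that \emph{efficient stability does not compose}. Each of many learners may be able to stabilize any environment alone, while no efficient coordinator can stabilize all of them together. They also yield a class that is easy to learn from i.i.d.\ data but for which even stable mixtures are hard to find. Table~\ref{tab} summarizes the picture.

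\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Setting & No regret $\Rightarrow$ stability & Stability $\Rightarrow$ no regret\\
\midrule
Many players & Yes \cite{FP26a} & Yes (Corollary~\ref{cor:equiv})\\
One player, closed under direct sums & Yes \cite{FP26a} & Yes (Corollary~\ref{cor:sums})\\
One player, general class & Yes \cite{FP26a} & No (Theorem~\ref{thm:sep})\\
Any fixed number of players & Yes \cite{FP26a} & No (Corollary~\ref{cor:compose})\\
\bottomrule
\end{tabular}
\caption{Implications between polynomial-size algorithms. The negative entries rely on Assumption~\ref{ass:lpn}. The positive entries are unconditional.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Performative prediction.} The closest papers are \cite{FP26a}, whose reduction we reverse, and \cite{FP26b}, which finds stable mixtures through expected variational inequalities \cite{ZAT+25} and the ellipsoid-against-hope method \cite{PR08}. The lower bound in \cite{FP26b} counts deployments. The computational lower bounds in \cite{ACPSY26} concern a single deterministic model. We study the computation needed to find mixtures. In the stateful setting of \cite{FP26a} the converse is immediate, since the weights are required to be uniform and the environment may present any sequence of examples.

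\paragraph{No-regret learning.} Efficient reductions to and from online learning are known for approachability \cite{ABH11} and multicalibration \cite{FP26c}. Cryptographic separations from online learning are known for PAC learning \cite{Blu94}, private learning \cite{Bun20}, and learning to sample \cite{KLZ26}. Oracle complexity in online learning and games is studied in \cite{HK16,AADDF23}, and the query complexity of correlated equilibria in \cite{HN18}. We know of no earlier efficient conversion of a general equilibrium algorithm into a no-regret algorithm. We credit the techniques that we borrow after each main proof.

\section{Preliminaries and Technical Background}

A \emph{learning problem} consists of a set of examples $\cZ$, a convex set of models $\Theta$, a benchmark class $\cH\subseteq\Theta$, and a loss $\ell:\cZ\times\Theta\to[0,1]$ that is convex in the model. Problems are indexed by an integer $n\ge2$. Elements of $\cZ$ and of $\cH$ have $\poly(n)$ bits. The parametric setting of \cite{FP26a} corresponds to taking $\cH$ to be a fine net of $\Theta$. We also allow $\Theta$ to be much larger than $\cH$, as in improper learning. Algorithms handle models through finite descriptions, from which losses and rational convex combinations can be computed in polynomial time. We identify a model with its description.

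An algorithm may toss coins with rational biases. It may also read an \emph{advice} string, which depends on the problem and on parameters such as $n$ and $\eps$, but not on the data or the distribution map. Its \emph{size} is its total running time plus the length of its advice. Up to polynomial factors this is circuit size. An algorithm without advice is \emph{uniform}. Logarithms are natural unless a base is shown.

\begin{definition}
An online algorithm chooses $\theta_t\in\Theta$ from $z_1,\dots,z_{t-1}$. Its regret on the sequence $z_1,\dots,z_T$ is
\[
\Reg_T=\sum_{t=1}^T\ell(z_t;\theta_t)-\min_{h\in\cH}\sum_{t=1}^T\ell(z_t;h).
\]
A problem is \emph{efficiently online learnable} if for all $n$ and $\eps\in(0,1)$ there are a horizon $T$ and a deterministic algorithm of size $\poly(n,1/\eps)$ with $\Reg_T\le\eps T$ on every sequence.
\end{definition}

With $k$ players, a \emph{profile} is a tuple $\theta=(\theta^1,\dots,\theta^k)\in\Theta^k$. A distribution map assigns to each profile a distribution $\cD^i(\theta)$ over $\cZ$ for each player $i$. For a mixture $\mu$ of profiles, let
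\[
\Gap_i(\mu)=\max_{h\in\cH}\ \E_{\theta\sim\mu}\E_{z\sim\cD^i(\theta)}\big[\ell(z;\theta^i)-\ell(z;h)\big].
\]
Following \cite{FP26a}, $\mu$ is \emph{$\eps$-stable} if $\Gap_i(\mu)\le\eps$ for every $i$. We call the map a \emph{game} if each $\cD^i(\theta)$ is a point mass that depends only on the other players' models $\theta^{-i}$. In a game, $\eps$-stable mixtures are the $\eps$-coarse correlated equilibria with deviations in $\cH$.

\begin{definition}
A \emph{$k$-player stabilizer} with accuracy $\eps$ adaptively deploys profiles $\theta$ and draws any number of samples from each $\cD^i(\theta)$. For every distribution map, with probability at least $1-\delta$, it outputs an $\eps$-stable mixture of deployed profiles. By default $\delta=1/2$.

A \emph{weak} stabilizer only has to work on games, and only has to achieve $\frac1k\sum_i\Gap_i(\mu)\le\eps$.
\end{definition}

An algorithm that wants other profiles in its output can simply deploy them first. We will use the martingale argument of \cite{FP26a} in the following form, which follows from the Azuma--Hoeffding inequality and a union bound over $\cH$.

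\begin{lemma}[\cite{FP26a}]\label{lem:mart}
For $t=1,\dots,K$, let the model $\theta_t$ and the distribution $P_t$ be determined by the past, and draw $z_t\sim P_t$. With probability at least $1-\delta$, for all $h\in\cH$,
\[
\frac1K\sum_{t=1}^K\E_{z\sim P_t}\big[\ell(z;\theta_t)-\ell(z;h)\big]\le\frac1K\sum_{t=1}^K\big[\ell(z_t;\theta_t)-\ell(z_t;h)\big]+\sqrt{\frac{2\log(|\cH|/\delta)}{K}}.
\]
\end{lemma}

\section{Online Algorithms from Performative Stability}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $T\ge2$. Suppose that for each $m\in[T]$ there is a weak $k$-player stabilizer $\cA_m$ with accuracy $\eps_m\in[0,1]$, at most $m$ deployments, and size at most $s$. Then there is a deterministic online algorithm of size $\poly(n,k,T,s)$ such that, on every sequence in $\cZ^T$,
\[
\Reg_T\le\sum_{m=1}^T\eps_m+17\,T\sqrt{\frac{\log T}{k}}+7.
\]
\end{theorem}

The natural plan is to play the stabilizer's current model, and to feed the stabilizer an example whenever that model does badly. If one fixed comparator beats the model by more than $\eps_m$ on every example fed, then fewer than $m$ examples are ever fed. The difficulty is that the best comparator is unknown and is good only on average. One example on which it does badly lets the stabilizer stop.

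We address this by hiding the real sequence among $k-1$ simulated ones. The average loss of the $k$ comparators is then predictable in \emph{every} round. This requires a distribution over sequences, which the minimax theorem removes at the end.

\paragraph{Setup.} Let $\gamma=\sqrt{\log(T)/k}$. We may assume $\gamma\le1/2$, since the bound is trivial otherwise. In particular $k\ge2$ and $2/k\le3\gamma$. Fix a distribution $\pi$ over $\cZ^T$. Draw independent sequences $z^1,\dots,z^k\sim\pi$, and let $h^i\in\cH$ be the best comparator for $z^i$, with ties broken by a fixed rule. Define
\[
c_t=\E\,\ell(z^1_t;h^1),\qquad L_t(\theta)=\frac1k\sum_{i=1}^k\ell(z^i_t;\theta^i).
\]
By Hoeffding's inequality, with probability at least $1-Te^{-2k\gamma^2}=1-1/T$,
\begin{equation}\label{eq:typical}
\frac1k\sum_{i=1}^k\ell(z^i_t;h^i)\le c_t+\gamma\qquad\text{for all }t\in[T].
\end{equation}
Let $\tau_{t,m}$ be $c_t+\eps_m+11\gamma+2/T$, rounded up to a multiple of $1/T$. A profile $\theta$ \emph{$m$-fails at $t$} if $L_t(\theta)>\tau_{t,m}$.

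We would like to answer a profile with the examples from the first round at which it fails. That map is not a game, because this round depends on all $k$ models. We use a randomized version instead. Call a pair $(i,\theta^{-i})$ a \emph{line}, so that each profile lies on $k$ lines. Give each line its own independent uniform variables $\xi_1,\dots,\xi_T\in[0,1]$. Let $t^i(\theta)$ be the first $t$ for which the variables of the line $(i,\theta^{-i})$ satisfy
\[
\xi_t\le\phi^i_t:=\min\Big\{1,\ \exp\Big(\gamma\Big(1+\sum_{j\ne i}\ell(z^j_t;\theta^j)-k\tau_{t,m}\Big)\Big)\Big\},
\]
and let $t^i(\theta)=T$ if there is none. Let $\cD^i_m(\theta)$ be the point mass on $z^i_{t^i(\theta)}$. Every realization of $\cD_m$ is a game. If $\theta$ $m$-fails at $t$, then $\phi^i_t=1$ for all $i$. In that case $\cD_m(\theta)$ can be computed from the first $t$ rounds of the sequences.

\begin{lemma}\label{lem:game}
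Fix sequences that satisfy \eqref{eq:typical}, and run $\cA_m$ on the random game $\cD_m$. With probability at least $1/4$, it deploys a profile that does not $m$-fail at any $t\in[T]$.
\end{lemma}

\begin{proof}
We drop $m$ from $\tau_{t,m}$ and from ``$m$-fails''. Write $\Delta^i_t(\theta)=\ell(z^i_t;\theta^i)-\ell(z^i_t;h^i)\in[-1,1]$, and let
\[
Y(\theta)=\frac1k\sum_{i=1}^k\Delta^i_{t^i(\theta)}(\theta).
\]
Every mixture has $\frac1k\sum_i\Gap_i(\mu)\ge\E_{\theta\sim\mu}Y(\theta)$. So with probability at least $1/2$, some deployed profile has $Y(\theta)\le\eps_m$. It suffices to show that, with probability at least $3/4$, every deployed profile that fails somewhere has $Y(\theta)>\eps_m$.

\emph{A fixed profile.} Fix $\theta$ that fails somewhere, and put $\phi_t=\min\{1,\exp(\gamma k(L_t(\theta)-\tau_t))\}$. Then $\phi_t\le\phi^i_t\le e^\gamma\phi_t$. Define $t^*$ like $t^i$, but with $\phi_t$ in place of $\phi^i_t$. Its law does not depend on $i$. If both times use the same variables $\xi_t$, they differ with probability at most $1-e^{-\gamma}\le\gamma$. Indeed, given that the rule for $t^i$ stops at $t$, the variable $\xi_t$ is uniform on $[0,\phi_t^i]$. Hence
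\[
\E\,Y(\theta)\ge\E\Big[\frac1k\sum_i\Delta^i_{t^*}(\theta)\Big]-2\gamma.
\]
Some $\phi_t$ equals one, so the rule for $t^*$ always stops, and $\Pr[t^*=t]\le\phi_t$ for all $t$. Rounds with $L_t(\theta)\le\tau_t-2\gamma$ have $\phi_t\le T^{-2}$, so their total probability is at most $1/T$. In every other round, \eqref{eq:typical} gives $\frac1k\sum_i\Delta^i_t(\theta)>B:=\eps_m+8\gamma+2/T$. Such a round exists, so $B<1$. Therefore
\[
\E\,Y(\theta)\ge B-\frac{1+B}{T}-2\gamma\ge\eps_m+6\gamma.
\]
The $k$ terms of $Y(\theta)$ are independent. Conditioning on the variables of one line changes the mean by at most $2/k\le3\gamma$. Even after such conditioning, Hoeffding's inequality gives
\begin{equation}\label{eq:fixed}
\Pr[Y(\theta)\le\eps_m]\le\exp\big(-k(3\gamma)^2/2\big)=T^{-9/2}.
\end{equation}

\emph{Adaptively chosen profiles.} Let $\theta_1,\theta_2,\dots$ be the deployments. Say that a deployment \emph{exposes} its $k$ lines. Let $U_b$ be the set of profiles with at most one exposed line before deployment $b$ and at least two after it. Every deployed profile belongs to some $U_b$.

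Suppose $\theta\in U_b$ and $\theta\neq\theta_b$. Distinct profiles share at most one line. So $\theta$ differs from $\theta_b$ in exactly one coordinate $j$, and from some earlier $\theta_a$ in exactly one coordinate $i\ne j$. Then $\theta_a$ and $\theta_b$ differ exactly in $\{i,j\}$, and $\theta$ is one of their two hybrids. Thus $|U_b|\le2b-1$, and $\sum_b|U_b|\le m^2\le T^2$.

The set $U_b$ is determined by the coins of $\cA_m$ and the variables of the lines exposed before deployment $b$. Given these, the variables of all other lines are still independent and uniform. So \eqref{eq:fixed} applies to each member of $U_b$ that fails somewhere. A union bound gives a total probability of at most $T^{-5/2}<1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first give a randomized algorithm for a real sequence drawn from $\pi$. It picks $J\in[k]$ uniformly, uses the real sequence as $z^J$, and draws the other $k-1$ sequences in full. For each $m\in[T]$ it simulates $r=\lceil7\log T\rceil$ runs of $\cA_m$ on $\cD_m$. Each run has its own coins and its own line variables, generated on first use.

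In round $t$, a run $a$ of $\cA_m$ \emph{proposes} the first profile it deploys that has not $m$-failed before $t$. If there is none, it proposes its last profile. Call the proposal $\theta_{a,t}$. All earlier deployments of the run failed before $t$, so their answers depend only on rounds before $t$. The proposal can therefore be computed before $z^J_t$ is seen. The algorithm plays
\[
\sum_a p_{a,t}\,\theta^J_{a,t},\qquad\text{where}\quad p_{a,t}\propto\exp\Big(-\gamma\sum_{i\ne J}\ell(z^i_t;\theta^i_{a,t})\Big).
\]
The weights use round $t$ of the simulated sequences only.

\emph{The best proposal is good.} Suppose \eqref{eq:typical} holds. By Lemma~\ref{lem:game}, with probability at least $1-T(3/4)^r\ge1-1/T$, every $m$ has a run that deploys a profile that never $m$-fails. Such a run never returns to a proposal that has failed. So its proposal $m$-fails in at most $m-1$ rounds. Put
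\[
g_t=\min_aL_t(\theta_{a,t})-c_t-11\gamma-3/T.
\]
For each $m$, at most $m-1$ rounds have $g_t>\eps_m$. The $m$-th largest $g_t$ is thus at most $\eps_m$, and $\sum_tg_t\le\sum_m\eps_m$. The excluded events have probability at most $2/T$, so
\begin{equation}\label{eq:best}
\E\sum_t\min_aL_t(\theta_{a,t})\le\sum_tc_t+\sum_m\eps_m+11\gamma T+5.
\end{equation}

\emph{The real sequence is a typical coordinate.} Let $q_{a,t}\propto\exp(-\gamma kL_t(\theta_{a,t}))$. Losses lie in $[0,1]$, so $p_{a,t}\le e^\gamma q_{a,t}$. The index $J$ is independent of the $k$ sequences and of the runs. By convexity, the expected loss in round $t$ is at most
\[
e^\gamma\,\E\sum_aq_{a,t}\,\ell(z^J_t;\theta^J_{a,t})=e^\gamma\,\E\sum_aq_{a,t}L_t(\theta_{a,t})\le2\gamma+\E\min_aL_t(\theta_{a,t})+\frac{\log(rT)}{\gamma k}.
\]
The last step uses $e^\gamma\le1+2\gamma$ and the usual entropy bound for a soft minimum of $rT$ numbers. Since $rT\le T^4$, the last term is at most $4\gamma$. Also, $\sum_tc_t$ is the expected loss of the best comparator. By \eqref{eq:best}, the expected regret is at most $\sum_m\eps_m+17\gamma T+5$.

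Now compute the weights, the variables $\xi_t$, and the values $\phi^i_t<1$ to $\cO(\log(kT))$ bits. This adds at most $1$ to the expected regret. Fix the coins and the simulated sequences at their best values, and store them as advice together with the thresholds $\tau_{t,m}$. For every $\pi$ we obtain a deterministic algorithm, of size at most some $s'=\poly(n,k,T,s)$ that does not depend on $\pi$, whose expected regret under $\pi$ is at most
\[
V:=\sum_m\eps_m+17\gamma T+6.
\]

\emph{From average case to worst case.} There are finitely many sequences and finitely many deterministic online algorithms of size $s'$. By the minimax theorem, some distribution over these algorithms has expected regret at most $V$ on every sequence. Draw $Q>2T^3\log|\cZ|$ algorithms from it. On a fixed sequence, their average regret exceeds $V+1$ with probability at most $e^{-Q/(2T^2)}<|\cZ|^{-T}$. So some draw has average regret at most $V+1$ on all sequences. Run these $Q$ algorithms and play the average of their models. By convexity the regret is at most $V+1$.
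\end{proof}

\paragraph{Comparison to prior work.} Updating only after a failure is Littlestone's conversion of equivalence queries into mistake bounds \cite{Lit88}. That conversion needs a comparator that is always correct. Planting a real instance among simulated ones is standard in direct product theorems \cite{IJK09}, and the last step is the minimax argument used for hard-core sets \cite{Imp95}. The weights $p_{a,t}$ and the random stopping times are in the spirit of the exponential mechanism and the sparse vector technique from differential privacy \cite{DR14}. Here they ensure that one coordinate has little influence on which run or round is selected.

\subsection{Implications}

\subsubsection{An Equivalence for Many Players}

\begin{corollary}\label{cor:equiv}
For every learning problem, the following are equivalent.
\begin{enumerate}
\item[(i)] The problem is efficiently online learnable.
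\item[(ii)] It has $k$-player stabilizers with accuracy $\eps$ and size $\poly(n,k,1/\eps)$.
\item[(iii)] It has weak $k$-player stabilizers with accuracy $\eps$ and size $\poly(n,k,1/\eps)\cdot e^{\eps^2k/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is due to \cite{FP26a}. Each player runs the online algorithm for accuracy $\eps/2$, restarting it as needed, and we apply Lemma~\ref{lem:mart} with a union bound over players. The implication (ii)$\Rightarrow$(iii) is immediate.

Assume (iii), let $s$ be the size bound, and put $T=\lceil(s+7)/\eps\rceil$. Take $k=\lceil C\eps^{-2}\log(n/\eps)\rceil$ for a large constant $C$. Then $\log T\le\eps^2k$, and both $s$ and $T$ are $\poly(n,1/\eps)$. Apply Theorem~\ref{thm:main} with the given stabilizer for $m\ge s$, and with a trivial stabilizer of accuracy $1$ for $m<s$. The regret is at most $s+\eps T+17\eps T+7\le19\eps T$.
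\end{proof}

In particular, any stabilizer whose cost grows slowly enough with $k$ to satisfy (iii) can be replaced by one of polynomial cost. In the replacement, each player looks only at their own data and the weights are uniform.

\subsubsection{Rates Are Preserved}

Take $k\ge T^2\log T$ in Theorem~\ref{thm:main}. Then $\Reg_T\le\sum_m\eps_m+24$. For $\alpha\in(0,1)$, efficient stabilizers with accuracy $Cm^{-\alpha}$ for any number of players therefore give an efficient algorithm with regret at most $CT^{1-\alpha}/(1-\alpha)+24$. Conversely, regret $CT^{1-\alpha}$ gives accuracy $Cm^{-\alpha}$ on games. So on games with many players, the reduction of \cite{FP26a} attains the best exponent available to any efficient method.

This bears on a question in \cite{FP26b}, which asks whether its savings in deployments extend to several players. Consider $\Theta=[0,1]$, $\cZ=\cH=\{0,1\}$ and the absolute loss. Here the optimal regret lies between $c\sqrt T$ and $C\sqrt T$ for constants $c,C>0$ \cite{CL06}. Suppose a stabilizer has accuracy $\eps$ with $m$ deployments. Let $T=\lfloor(c/4\eps)^2\rfloor$ and $k\ge17^2\eps^{-2}\log T$. Apply Theorem~\ref{thm:main}, using no-regret play for budgets below $m$. We get $c\sqrt T\le2C\sqrt m+2\eps T+7$, so $m=\Omega(\eps^{-2})$. With this many players the savings disappear, even in dimension one.

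\subsubsection{A Single Learner with a Standard Model Class}

\begin{definition}
A problem $(\cZ',\Theta',\cH',\ell')$ \emph{contains the $k$-fold direct sum} of $(\cZ,\Theta,\cH,\ell)$ if there are polynomial-time maps $\iota_i:\cZ\to\cZ'$ and $\theta\mapsto\theta|_i$ from $\Theta'$ to $\Theta$, for $i\in[k]$, with two properties. First, $\ell'(\iota_i(z);\theta)=\ell(z;\theta|_i)$. Second, for all $h^1,\dots,h^k\in\cH$ there is $h\in\cH'$ with $\ell'(\iota_i(z);h)=\ell(z;h^i)$ for all $i$ and $z$.

A problem is \emph{closed under direct sums} if for all $n$ and $k$, some instance of index $\poly(n,k)$ contains the $k$-fold direct sum of instance $n$.
\end{definition}

For example, let $\Theta$ consist of all circuits with outputs in a fixed interval. The property holds when $\cH$ consists of the decision trees, DNF formulas or neural networks of size $n$: append $i$ to the features and branch on it. It holds for halfspaces by placing the features in the $i$-th of $k$ disjoint blocks of coordinates.

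\begin{corollary}\label{cor:sums}
A problem that is closed under direct sums has single-player stabilizers of size $\poly(n,1/\eps)$ if and only if it is efficiently online learnable.
\end{corollary}

\begin{proof}
Given a $k$-player game $\cD$, define a single-player map on the larger instance. On the model $\theta$, it draws $i\in[k]$ uniformly and returns $\iota_i(z)$ for $z\sim\cD^i(\theta|_1,\dots,\theta|_k)$. The gap of a mixture under this map is at least the average gap of the corresponding mixture of profiles. A single-player stabilizer thus gives a weak $k$-player stabilizer. Both directions now follow from Corollary~\ref{cor:equiv}.
\end{proof}

\section{A Separation for a Single Learner}

We now show that the closure condition in Corollary~\ref{cor:sums} cannot be dropped. We use the hardness of learning parity with noise (LPN). The case $\nu=1/2$ below is the noise regime of Alekhnovich's cryptosystem \cite{Ale03}. Any constant $\nu$ suffices for us.

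\begin{assumption}\label{ass:lpn}
There is $\nu\in(0,1)$ such that the following holds with $\eta=2^{-\lfloor\nu\log_2N\rfloor}$. Let $A$ be a uniform binary matrix with $N$ columns and any polynomial number of rows. Let $\rho\in\F_2^N$ be uniform, and let $e$ have independent $\mathrm{Bernoulli}(\eta)$ entries. Then polynomial-size circuits have negligible advantage in distinguishing $(A,A\rho+e)$ from uniform.
\end{assumption}

The assumption implies that pseudorandom generators and functions exist \cite{HILL99,GGM86}.

\begin{theorem}\label{thm:sep}
Under Assumption~\ref{ass:lpn}, there are a feature space $\cX=\{0,1\}^{\poly(n)}$ and a class $\cH$ of polynomial-size circuits $\cX\to\{-1,1,4\}$ with the following properties. Let $\cZ=\cX\times\{-1,1\}$, let $\Theta$ consist of all circuits $f:\cX\to[-1,4]$, and let $\ell((x,y);f)=(f(x)-y)^2/25$.
\begin{enumerate}
\item[(a)] There is a uniform single-player stabilizer that runs in time $\poly(n,1/\eps,\log(1/\delta))$.
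\item[(b)] For every polynomial horizon $T$, every online algorithm of polynomial size, and all large $n$, some sequence has $\E\,\Reg_T\ge T/30$.
\end{enumerate}
\end{theorem}

Part (a) holds for all distribution maps, including computationally unbounded ones. Its proof does not use any hardness.

The idea is to arrange examples along the leaves of a binary tree. Each subtree has a secret that unlocks its labels. The secret is published by the examples to its right, when it is too late to help an online learner. Examples inside the subtree carry noisy shares of the secret, and the comparator does badly on every example that contains noise. If a stabilizer collects enough noiseless shares, it decodes the secret early. If some share was noisy, it finds out which one when the secret is published. It can then put its weight on that deployment, which an online learner cannot do.

\subsection{The Construction}

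Let $N=\lceil n^{4/\nu}\rceil$, so that $\eta\le2n^{-4}$. Let $\F$ be the field with $2^n$ elements, identified with $\{0,1\}^n$ as a vector space, and set $0^{-1}=0$. Take a complete binary tree of depth $n-1$ and identify its nodes with distinct elements of $\F$. Let $G:\{0,1\}^n\to\{0,1\}^{2(n+N)}$ be a pseudorandom generator.

\paragraph{Keys and secrets.} Each node $u$ has a \emph{secret} $(\sigma_u,\rho_u)\in\F\times\{0,1\}^N$. The two halves of $G(\sigma_u)$ are the secrets of its children. A \emph{key} $\kappa$ consists of the secret of the root, the seed of a pseudorandom function, and a string $R\in\{0,1\}^{2(n+N)}$. The key is \emph{good} if $R\ne G(\sigma)\oplus G(\sigma')$ for all $\sigma,\sigma'$. All but a $2^{-2N}$ fraction of keys are good.

The pseudorandom function supplies the coins for the following choices. Each leaf $t$ gets a uniform bit $\beta_t$ and the label $y_t=(-1)^{\beta_t}$. Each pair $(u,v)$ with $u$ a proper ancestor of $v$ gets a uniform vector $a_{u,v}\in\F^N$ and a noise term $e_{u,v}\in\F$ with independent $\mathrm{Bernoulli}(\eta)$ bits. The \emph{share} of $u$ at $v$ is the pair $(a_{u,v},b_{u,v})$, where
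\begin{equation}\label{eq:share}
b_{u,v}=\langle a_{u,v},\rho_u\rangle+(\sigma_u-v)^{-1}+e_{u,v}.
\end{equation}

\paragraph{Features and comparators.} The feature string $x_t$ of a leaf $t$ has one \emph{block} for each non-root node on the path to $t$, in order. The block of a node $v$ contains:
\begin{itemize}
\item a bit that says whether $v$ is a left or a right child;
\item the secret of its left sibling if $v$ is a right child, and zeros otherwise;
\item the share of $u$ at $v$, for every proper ancestor $u$ of $v$;
\item if $v$ is a leaf, the string $R$ and the commitment $G(\sigma_v)\oplus\beta_vR$.
\end{itemize}
The block depends only on $\kappa$ and $v$. Let $\cX$ be the set of all strings in this format, whether or not they come from a key. The direction bits place each string at a leaf.

Call $x_t$ \emph{clean} if all its shares have zero noise, and let $C_\kappa$ be the set of clean strings of the key $\kappa$. Define $h_\kappa(x_t)=y_t$ for $x_t\in C_\kappa$, and $h_\kappa(x)=4$ for $x\notin C_\kappa$. The class $\cH$ consists of $h_\kappa$ for all good keys. Outside $C_\kappa$, the comparator $h_\kappa$ has loss at least $9/25$ for either label.

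\paragraph{Opening and decoding.} Let $x$ lie at a leaf in the subtree of $u$, and let $\sigma\in\F$ be a guess for $\sigma_u$. Applying $G$ down the path gives a guess $\sigma'$ for the leaf. We say that $(u,\sigma)$ \emph{opens} $x$ to $(-1)^\beta$ if the commitment in $x$ equals $G(\sigma')\oplus\beta R$, for the string $R$ in $x$. For a good key, the true pair $(u,\sigma_u)$ opens every $x_t$ below $u$, and no pair opens $x_t$ to $-y_t$.

The term $(\sigma_u-v)^{-1}$ in \eqref{eq:share} lets us decode from \emph{any} $N+1$ noiseless shares, with no rank condition on the vectors $a_{u,v}$.

\begin{lemma}\label{lem:decode}
Given pairs $(a_v,b_v)\in\F^N\times\F$ for $N+1$ distinct $v\in\F$, one can compute in polynomial time a list of at most $2N+2$ elements with the following property. It contains every $\sigma$ for which some $\rho$ satisfies $b_v=\langle a_v,\rho\rangle+(\sigma-v)^{-1}$ for all these $v$.
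\end{lemma}

\begin{proof}
Find coefficients $\lambda_v\in\F$, not all zero, with $\sum_v\lambda_va_v=0$. Any such $\sigma$ satisfies $\sum_v\lambda_v(\sigma-v)^{-1}=\sum_v\lambda_vb_v$. So either $\sigma$ is one of the $v$, or it is a root of
\[
\Big(\sum_v\lambda_vb_v\Big)\prod_v(X-v)-\sum_v\lambda_v\prod_{v'\ne v}(X-v').
\]
This polynomial has degree at most $N+1$, and it is nonzero at any $v$ with $\lambda_v\ne0$. Its roots can be found in deterministic polynomial time in characteristic two \cite{Ber70}.
\end{proof}

\subsection{Stability Is Easy}

The stabilizer keeps a list $\Lambda$ of pairs $(u,\sigma)$ and a set $W\subseteq\cX$, both initially empty. It runs $M=2n(N+3)+1$ phases. Each phase makes $K$ deployments and draws one sample from each. The deployed model predicts on $x$ as follows.
\begin{enumerate}
\item If a pair in $\Lambda$ opens $x$, predict the first label obtained in this way.
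\item Otherwise, if $x\in W$, predict a table entry $w(x)\in[-1,1]$. Within the phase, the table is updated by online gradient descent on the samples that fall in this case.
\item Otherwise, call $x$ \emph{fresh} and predict $0$.
\end{enumerate}
Let $\mu_i$ be the uniform mixture of the models in phase $i$. Let $X_i$ be the multiset of fresh strings sampled in that phase. If $X_i$ is empty, output $\mu_i$.

Otherwise, the \emph{record} of phase $i$ is a longest sequence of initial blocks shared by at least a third of $X_i$. Its direction bits lead to a node $v_i$, which we call \emph{recorded}. An empty record leads to the root. The phase ends with three updates.
\begin{enumerate}
\item[(U1)] For each left-sibling secret $(\sigma,\rho)$ claimed for a node $u$ by a string in $X_i$, add $(u,\sigma)$ to $\Lambda$.
\item[(U2)] If $v_i$ is a leaf, add the record, which is then a full string, to $W$.
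\item[(U3)] Consider each node $u$ that has just acquired its $(N+1)$-st distinct recorded proper descendant. For each of these descendants $v$, read the share of $u$ at $v$ from the first record at $v$. Apply Lemma~\ref{lem:decode}, and add $(u,\sigma)$ to $\Lambda$ for each $\sigma$ in the list.
\end{enumerate}

Say that a good key $\kappa$ \emph{fits} phase $i$ if more than two thirds of $X_i$ lies in $C_\kappa$. In that case the record is a prefix of some string in $X_i\cap C_\kappa$. Hence its secrets are the true secrets of $\kappa$, and its shares are true and noiseless.

\begin{lemma}\label{lem:cert}
After $M$ phases, one can find in polynomial time a set $S$ of at most three phases such that no good key fits every phase in $S$.
\end{lemma}

\begin{proof}
\emph{Case 1: some node $v$ is recorded in three phases $i<i'<i''$.} Take these three phases, and suppose $\kappa$ fits them all. Their records then equal the true blocks of $\kappa$ on the path to $v$. If $v$ is a leaf, this string enters $W$ after phase $i$. It cannot be fresh in phase $i'$, a contradiction.

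Suppose $v$ is internal, and consider $X_{i'}\cap C_\kappa$. None of its strings lies to the left of the subtree of $v$, because the secrets in record $i$ open all such strings. Its strings below a given child of $v$ share a one-block extension of the record. Since the record is longest, each of these two groups is less than a third of $X_{i'}$. So some string in $X_{i'}\cap C_\kappa$ lies to the right of the subtree of $v$. That string contains the true secret of $v$ or of an ancestor of $v$. By (U1), no string of $C_\kappa$ below $v$ is fresh in phase $i''$. This contradicts that $\kappa$ fits $i''$.

\emph{Case 2: no node is recorded three times.} Then more than $n(N+3)$ distinct nodes are recorded. Let $v_j$ be the last of them in preorder. Every recorded node is on the path to $v_j$, or is in the subtree of the left sibling of a node on that path. The path has at most $n$ nodes. So one of these left siblings, say $u$, has at least $N+3$ recorded nodes in its subtree, and hence at least $N+2$ recorded proper descendants.

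Record $j$ claims a secret $(\sigma,\rho)$ for $u$. Test the $N+1$ shares that (U3) used for $u$ against \eqref{eq:share}, with this secret and zero noise.

If the share from some phase $i$ fails the test, take $S=\{i,j\}$. A key that fits both phases would have this secret and this noiseless share, which is impossible.

If all shares pass, then (U3) added $(u,\sigma)$ to $\Lambda$, by Lemma~\ref{lem:decode}. Let $i$ be the later phase that recorded the $(N+2)$-nd distinct proper descendant of $u$, and take $S=\{i,j\}$. A key $\kappa$ that fits $j$ has $\sigma_u=\sigma$. So no string of $C_\kappa$ below $u$ is fresh in phase $i$, and $\kappa$ does not fit $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
Fix a phase $i$ and a good key $\kappa$. We compare the learner with $h_\kappa$ on the $K$ samples, in the three cases of the prediction rule.

On an opened string in $C_\kappa$, they make the same prediction. On any other opened string, the learner loses at most $4/25$ and $h_\kappa$ loses at least $9/25$. On the table, gradient descent has regret $\cO(\sqrt{MK})$ against $[-1,1]^W$ \cite{Zin03}, since $|W|\le M$. The same bound holds against $h_\kappa$, because the prediction $4$ is always worse than the prediction $1$. On a fresh string, the learner's excess loss is at most $1/25$ inside $C_\kappa$ and at most $-8/25$ outside.

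Apply Lemma~\ref{lem:mart} to each phase, with $K=\poly(n,1/\eps,\log(1/\delta))$ large enough. With probability at least $1-\delta$, for all phases $i$ and all good keys $\kappa$,
\begin{equation}\label{eq:phase}
\E_{f\sim\mu_i}\E_{z\sim\cD(f)}\big[\ell(z;f)-\ell(z;h_\kappa)\big]\le\eps+\frac{|X_i|-9\,|X_i\setminus C_\kappa|}{25K}.
\end{equation}
If some $X_i$ is empty, then $\mu_i$ is $\eps$-stable. Otherwise, take $S$ from Lemma~\ref{lem:cert}, and output the mixture of $(\mu_i)_{i\in S}$ with weights proportional to $1/|X_i|$. The numerator in \eqref{eq:phase}, divided by $|X_i|$, is always at most $1$. It is at most $-2$ when $\kappa$ does not fit $i$. For every good key these ratios therefore sum to at most zero over $S$, and the output is $\eps$-stable.

Only ancestors of recorded nodes are examined in (U3). So $\Lambda$ has polynomial size, and all steps take polynomial time.
\end{proof}

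\subsection{Online Learning Is Hard}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(b)]
Draw a uniform key, and present $(x_t,y_t)$ for the first $T$ leaves from left to right. Conditioning on the key being good changes probabilities negligibly. A string has at most $n^3$ noise bits. By the security of the pseudorandom function, it is clean with probability at least $1-n^3\eta-o(1)=1-o(1)$. So $h_\kappa$ has expected total loss $o(T)$.

Fix $t\le T$. We claim that $y_t$ is computationally indistinguishable from an independent uniform sign, given the view $(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$.

First replace the pseudorandom function by a random function. Let $u_0,\dots,u_{n-1}=t$ be the path from the root to $t$. No secret of a node on this path is written in the view, because a string only publishes secrets of subtrees to its left. The view can be generated in polynomial time from the following objects and fresh coins: the secrets of the left siblings of the path, polynomially many shares of each $u_d$ with $d<n-1$, the string $G(\sigma_t)$, and the labels.

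We process $d=0,\dots,n-2$ in order. At the start of step $d$, the secret of $u_d$ is uniform. It is used only in the shares of $u_d$ and through $G(\sigma_{u_d})$. The vector $\rho_{u_d}$ is binary, so each pair $(a,\langle a,\rho_{u_d}\rangle+e)$ consists of $n$ ordinary LPN samples. By Assumption~\ref{ass:lpn}, we may replace all these pairs by uniform ones. The reduction samples $\sigma_{u_d}$ itself. By \eqref{eq:share}, the shares of $u_d$ are now uniform and independent of $\sigma_{u_d}$. We may therefore replace $G(\sigma_{u_d})$ by a uniform string. The children of $u_d$ now have independent uniform secrets, as the next step requires.

Finally, $\sigma_t$ is used only through $G(\sigma_t)$, which we also replace by a uniform string. The view is then independent of $\beta_t$. We made $2n$ replacements, each with negligible effect, which proves the claim. The bounds are uniform in $t$ and $d$, since a circuit can be given the worst values as advice.

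The algorithm's prediction $f_t(x_t)$ is bounded and efficiently computable from the view. So $\E[f_t(x_t)y_t]$ is negligible, and
\[
\E\,(f_t(x_t)-y_t)^2\ge1-2\,\E[f_t(x_t)y_t]\ge1-o(1).
\]
The expected regret over a random good key is thus at least $(1/25-o(1))T$. Some key attains this bound.
\end{proof}

\paragraph{Comparison to prior work.} Examples that reveal the past of a pseudorandom tree but not its future are Blum's device \cite{Blu94}. The tree is from \cite{GGM86} and the commitment is from \cite{Nao91}. Blum's class does not separate our two tasks. Its comparator is perfect on the hard sequence, so Littlestone's conversion would turn a stabilizer into a good online predictor for that sequence. The new ingredients are the noisy shares at every pair of levels and the three-phase certificate of Lemma~\ref{lem:cert}.

\subsection{Implications}

\begin{corollary}\label{cor:compose}
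For every fixed $k$, the problem of Theorem~\ref{thm:sep} has a uniform polynomial-time $k$-player stabilizer. It has no family of $k$-player stabilizers of size $\poly(n,k,1/\eps)\cdot e^{\eps^2k/2}$.
\end{corollary}

\begin{proof}
The second statement follows from Theorem~\ref{thm:sep}(b) and Corollary~\ref{cor:equiv}.

For the first, use induction on $k$. For each model $\theta^1$, let $\mu_{\theta^1}$ be the output of an independent run of the $(k-1)$-player stabilizer with player $1$ frozen at $\theta^1$. Run the single-player stabilizer on the map $\theta^1\mapsto\E_{\theta^{-1}\sim\mu_{\theta^1}}\cD^1(\theta)$, and generate each $\mu_{\theta^1}$ on first use. Draw $\theta^1$ from its output and the other models from $\mu_{\theta^1}$. If all runs succeed, this mixture is $\eps$-stable for player $1$ by construction. It is $\eps$-stable for the others because the gap is convex in the mixture.

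If the single-player stabilizer takes time $s$, there are at most $ks^k$ runs of it in total. Since $s$ is polylogarithmic in $1/\delta$, an inverse-polynomial $\delta$ suffices for a union bound.
\end{proof}

Next, performativity has a computational cost even when mixtures are allowed.

\begin{corollary}
Under Assumption~\ref{ass:lpn}, some squared-loss problem is agnostically learnable from i.i.d.\ samples in polynomial time but has no polynomial-size single-player stabilizer with accuracy $1/100$.
\end{corollary}

\begin{proof}
Take the $n$-fold direct sum of the problem in Theorem~\ref{thm:sep}, with examples $[n]\times\cZ$, models $\Theta^n$ and benchmark $\cH^n$. To learn it, ignore the indices whose estimated probability is below $\eps/n$. For each other index, run the stabilizer with $\delta=1/(10n)$ on the constant map given by the conditional distribution, and average the models in its output. By convexity the total excess risk is $\cO(\eps)$.

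A stabilizer for the sum would give a weak $n$-player stabilizer of some polynomial size $s$, as in Corollary~\ref{cor:sums}. Theorem~\ref{thm:main} with $k=n$ and $T=100(s+7)$ would then give regret at most $T/50+o(T)$. This contradicts Theorem~\ref{thm:sep}(b).
\end{proof}

Finally, the advice in Theorem~\ref{thm:main} cannot be removed.

\begin{corollary}\label{cor:advice}
Under Assumption~\ref{ass:lpn}, some problem has uniform weak $k$-player stabilizers that run in time $\poly(n,k,1/\eps)$, but no uniform polynomial-time online algorithm with regret at most $T/50$.
\end{corollary}

\begin{proof}
Draw an independent good key $\kappa_n$ for each $n$, and shrink the benchmark to $\{h_{\kappa_n}\}$. Let all players deploy the same model, and run the stabilizer of Theorem~\ref{thm:sep} on the map $f\mapsto\frac1k\sum_i\cD^i(f,\dots,f)$. It does not need the key. With one comparator, the gap under this map equals the average gap of the players.

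Now fix a uniform online algorithm. By the proof of Theorem~\ref{thm:sep}(b), for all large $n$ its regret exceeds $T/50$ with probability at least $1/30-1/50$ over $\kappa_n$. By independence, this almost surely happens for infinitely many $n$. There are countably many uniform algorithms, so almost every sequence of keys defeats all of them.
\end{proof}

\section{Discussion and Future Work}

Regret minimization entered performative prediction as a sufficient condition for stability. We have shown that it is also computationally necessary whenever many learners share an environment, or one learner has a class rich enough to simulate many. In these settings, an efficient method that goes beyond online learning must assume something about how the population responds. For a single learner with a general class, choosing weights in hindsight is strictly more powerful.

Three questions remain open. First, Corollary~\ref{cor:advice} concerns weak stabilizers and a benchmark that is not itself uniform. We do not know whether a uniform stabilizer with a guarantee for every player gives a uniform no-regret algorithm. Second, our separation uses a cryptographic class and deploys models outside it. It would be interesting to find one in which the models and the benchmark are the same convex set. Third, the games in Theorem~\ref{thm:main} are discontinuous. It is natural to ask how much regularity of the distribution map is needed before stability becomes as easy as supervised learning.

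\end{document}
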